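# Instance Optimal Bounds for One-Shot Federated Learning over Arbitrary Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot federated learning, in which each of $m$ machines observes $n$ loss functions from an unknown distribution $P$ and sends $B$ bits to a server that must minimize the expected loss. For Lipschitz losses on $[-1,1]^d$, the worst-case error is known to be $\max\big(n^{-1/2}(mB)^{-1/d},(mn)^{-1/2}\big)$ up to logarithms. We determine the locally optimal error for every individual $P$, assuming only bounded losses and parameters of finite precision. This error is governed by the packing numbers of the set of parameters that one machine cannot rule out, with distance measured by the standard deviation of loss differences. The lower bound holds even for interactive protocols tailored to a neighborhood of $P$. A single one-shot algorithm, which uses shared randomness and knows nothing about $P$, attains it for every $P$, up to a factor polynomial in $\log mn$ and in the bit length of a parameter. We also determine the average-case error for Lipschitz losses under a random linear perturbation of size $\alpha$. It is $(\alpha n)^{-1}\max\big((mB)^{-1/d},m^{-1}\big)$ up to logarithms.

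**Index Terms.** Federated learning, communication efficiency, non-convex optimization, instance optimality, average-case analysis.

## I. Introduction

### A. General Background

Suppose that $m$ machines each hold $n$ independent loss functions drawn from an unknown distribution $P$, and that each may upload one signal of $B$ bits. From these signals alone, a server has to choose a parameter with small expected loss $F$. This is the one-shot form of federated learning.

Sharifnassab, Salehkaleybar and Golestani [1] settled the worst case for Lipschitz, possibly non-convex, losses on $[-1,1]^d$. Up to logarithms, the optimal error is

$$\max\left(\frac1{\sqrt n\,(mB)^{1/d}},\ \frac1{\sqrt{mn}}\right).\tag{1}$$

For a model with many parameters, (1) promises almost no gain from additional machines. It does not say which learning problems are this hard. It counts every direction in parameter space, including those that are redundant or that one machine can settle alone. It also excludes discontinuous losses such as the classification error. The paper [1] closes by asking whether further assumptions on functions and distributions permit accurate solutions, and by asking for average-case bounds.

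### B. Our Contributions

Measure the distance between two parameters by the standard deviation of the difference of their losses. Call a parameter a *contender* if no other parameter beats it by a margin that a single machine could reliably detect. Let $s_j$ be the largest possible separation of $j$ contenders. We show that the error at $P$ is governed by

$$\Psi=\frac1{\sqrt n}\ \max_{j\ge2}\ s_j\sqrt{\max\left(\frac1m,\ \min\Big(1,\frac j{mB}\Big)\right)}.\tag{2}$$

- **Lower bound (Theorem 1).** Up to a logarithmic factor, no protocol achieves error below $\Psi$ on all distributions whose loss differences have nearly the same means and variances as under $P$. This holds for any number of rounds.
- **Matching algorithm (Theorem 2).** One algorithm attains $\Psi$ in one shot for all $P$ simultaneously. The gap is polynomial in $\log mn$ and in the number of bits of a parameter. In the setting of [1] it is polylogarithmic.
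- **Consequences (Corollary 2).** The rate (1) is a special case. In general, the number of parameters $d$ gives way to the dimension of the contenders as random variables, which ignores symmetries and redundant weights. A landscape with few basins can be learned to error about $1/\sqrt{mn}+1/n$ with signals of polynomial length, in any dimension.
- **Average case (Theorem 3).** Under a random linear perturbation of constant size, the factor $1/\sqrt n$ in (1) improves to $1/n$. The factor $(mB)^{-1/d}$ does not improve.

The main difficulty is in the algorithm. The estimator of [1] relies on a grid that all machines share in advance. Here the right grid depends on $P$. Every machine has its own estimate of the contenders and their distances, the server has none, and each estimate is exponentially longer than a parameter. Measurements made on different grids cannot be averaged. We show that the machines can nevertheless measure exactly the same pairs of parameters without communicating, at all scales and wherever it matters.

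### C. Related Works

The closest work is [1], from which we take the use of a biased coin in the lower bound and of multi-resolution differences in the algorithm. Its precursor [2] treats strongly convex expected losses. For smooth strongly convex problems, averaging the local minimizers gives parameter error $O(1/\sqrt{mn}+1/n)$ [3], and [4] is a recent refinement of such averaging. One-round lower bounds for quadratic functions appear in [5]. All of these results concern a class of losses with a geometry fixed in advance.

The biased-coin problem is Shamir's hide-and-seek problem [6], and interactive bounds for it follow from the methods of Braverman et al. [7]. Our Lemma 2 is a variant of these results, with a short proof included.

Local minimax bounds are known for estimating discrete distributions under communication constraints [8] and for centralized convex optimization [9]. Covering numbers of near-optimal sets govern Lipschitz bandits [10], where the metric is known and queries are adaptive. Our contenders are the points singled out by Ekeland's variational principle [11], and their empirical version resembles a model confidence set [12].

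To make the machines agree, we use the random partitions of [13], [14] and the record-counting argument of [15]. Using shared randomness to obtain the same output from independent samples is the theme of replicable learning [16]. Our average-case model is a smoothed analysis in the sense of [17], and Lemma 6 is related to the stability argument of [18]. We are not aware of earlier instance-wise or average-case optimal bounds for one-shot non-convex learning.

### D. Outline

Section II gives the definitions. Sections III and IV present the lower bound and the algorithm, and Section V presents the average-case bounds. Sections VI–VIII prove the three theorems, with the lemmas proved in the appendices. Section IX discusses limitations.

## II. Problem Definition

Let $\Theta$ be a finite set with $|\Theta|\ge2$, for example the weight vectors of a network in finite precision. Let $D\le1$ be a known pseudometric on $\Theta$, and let $\mathcal F$ consist of the functions $f:\Theta\to\mathbb R$ with

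$$|f(\theta)-f(\theta')|\le D(\theta,\theta')\qquad\text{for all }\theta,\theta'.\tag{3}$$

If $D(\theta,\theta')=1$ for all $\theta\neq\theta'$, then $\mathcal F$ contains every loss with values in $[0,1]$. A fine grid with a scaled Euclidean distance gives the model of [1].

Let $P$ be a distribution on $\mathcal F$, let $F=\mathbb E_{f\sim P}f$, and let $\theta^*$ minimize $F$. Each machine observes $n$ independent samples from $P$ and sends $B$ bits. The server outputs $\hat\theta\in\Theta$, and its error is $F(\hat\theta)-F(\theta^*)$. The parties may use private and shared random bits that are independent of the data. We write $C$ for absolute constants and $C_d,c_d$ for positive constants depending only on $d$.

Fix a failure probability $\delta\in(0,1/2]$ and put

$$L=\Big\lceil\log_2\frac{|\Theta|mn}{\delta}\Big\rceil,\qquad \eta=30\sqrt{L/n},\qquad \gamma=\frac1{100L},\qquad \tau=\min(1,\eta/\gamma).$$

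Thus $\tau$ equals $1/\sqrt n$ up to a factor $CL^{3/2}$. Define the pseudometrics

$$\sigma(\theta,\theta')=\sqrt{\operatorname{Var}_P\big(f(\theta)-f(\theta')\big)},\qquad \rho=\max(\sigma,\tau D)\le D.$$

The term $\tau D$ accounts for events too rare for one machine to observe. For $\lambda>0$, let

$$A(\lambda)=\big\{\theta:\ F(\theta)-F(\theta')\le\lambda\rho(\theta,\theta')\ \text{ for all }\theta'\in\Theta\big\}.$$

The *contenders* are the elements of $A=A(\tau)$. They include $\theta^*$. For $j\ge2$, let $s_j$ be the largest $s$ such that $A$ has $j$ points at pairwise $\rho$-distance at least $s$, with $s_j=0$ if $|A|<j$. In particular, $s_2$ is the diameter of $A$. Finally, set

$$\Gamma=\frac1{\sqrt n}\max_{j\ge2}s_j\sqrt{\min\Big(1,\frac j{mB}\Big)},\qquad \Psi=\max\Big(\Gamma,\ \frac{s_2}{\sqrt{mn}}\Big).$$

This is the quantity in (2). The term $\Gamma$ is the cost of limited communication.

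## III. The Lower Bound

A protocol designed for a single $P$ could output $\theta^*$ directly, so an instance-wise lower bound must involve nearby distributions. Call a distribution $P'$ on $\mathcal F$, with expected loss $F'$ and standard deviations $\sigma'$, a *neighbor* of $P$ if

$$F'-F\ \text{ is $2\tau$-Lipschitz for }\rho,\qquad\text{and}\qquad \sigma\le\sigma'\le\sigma+\rho/10.\tag{4}$$

Each loss difference then has the same mean under $P'$ as under $P$, up to the resolution of one machine, and almost the same standard deviation.

We allow *interactive* protocols, in which the machines write on a common board in any number of rounds, using at most $mB$ bits in total. One-shot protocols are a special case.

**Theorem 1.** *Suppose that the functions drawn from $P$ satisfy (3) with $D/4$ in place of $D$. For every interactive protocol, which may depend on $P$, there is a neighbor $P'$ of $P$ under which, with probability at least $1/3$,*

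$$F'(\hat\theta)-\min F'\ \ge\ \frac{\Psi}{2000\sqrt{\ln(200m)}}.$$

The factor $4$ leaves room for perturbations inside $\mathcal F$, and can always be arranged by rescaling the losses. The proof, in Section VI, makes all contenders tie and then hides a biased coin among them.

## IV. Instance Optimality of the Lower Bound and the MRE-SA Algorithm

We call the algorithm the Multi-Resolution Estimator with Shared Anchors (MRE-SA). Let $t=2L$, and let $r_l=2^{l+1-t}$ for the *levels* $l=0,\dots,t$.

**Anchors.** The shared randomness consists of $2L$ independent *trials*. Trial $\kappa$ has a uniformly random ordering of $\Theta$ and an independent uniform $U_\kappa\in[0,1]$. Put $r_{\kappa,l}=2^{U_\kappa}r_l$.

For a distance function $\varrho$, let $p_\kappa^\varrho(\theta,r)$ be the first $\theta'$ in the ordering with $\varrho(\theta,\theta')\le r$. The *level-$l$ anchor* of $\theta$ is $p_\kappa^\varrho(\theta,r_{\kappa,l})$. We say that $\theta$ is *$g$-stable* for $\varrho$ in trial $\kappa$ if

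$$p_\kappa^\varrho(\theta,e^{-g}r_{\kappa,l})=p_\kappa^\varrho(\theta,e^{g}r_{\kappa,l})\qquad\text{for all }l.$$

**At machine $i$.** Let $G^i$ be the average of the first $\lfloor n/2\rfloor$ samples, the *screening samples*, with $G^i=0$ if $n=1$. Let $F^i$ be the average of the other samples. A *comparison* of $\theta$ with $\theta'$ at level $l$ is the record

$$\big(\theta,\ \theta',\ l,\ F^i(\theta)-F^i(\theta')\big),$$

with the last entry rounded to within $\eta r_0/\sqrt m$. The machine proceeds as follows.

1. *Screening.* It computes the sample standard deviations $\hat\sigma$ of the loss differences on its screening samples, and sets $\hat\rho=\max(\hat\sigma,\tau D)$. It defines $A_i^-$ and $A_i^+$ like $A(\tau/4)$ and $A(3\tau/4)$, with $G^i,\hat\rho$ in place of $F,\rho$. If $\tau=1$, it instead takes $\hat\rho=D$ and $A_i^-=A_i^+=\Theta$.
2. *Cells.* In each trial, it keeps the points of $A_i^+$ that are $2\gamma$-stable for $\hat\rho$. Two kept points belong to the same *level-$l$ cell* if their $\hat\rho$-anchors agree at all levels $l'\ge l$.
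3. *Selection.* For each trial and level, it reports the number of cells and selects $w$ of them uniformly at random without replacement. If there are at most $w$ cells, it selects all of them.
4. *Sub-signals.* For a selected level-$l$ cell with $l<t$, it compares the cell's level-$l$ anchor with its level-$(l+1)$ anchor. If a selected level-$l$ cell meets $A_i^-$, the machine *nominates* a minimizer of $G^i$ over the intersection. It compares this nominee with the nominee's level-$l$ anchor in each of the $2L$ trials. All these comparisons are labeled with level $l$.

A comparison takes $O(L)$ bits, so the signal has at most $c_1L^4w$ bits for an absolute constant $c_1\ge1$. We take $w=\lfloor B/(c_1L^4)\rfloor$.

**At the server.** If $k\ge1$ distinct machines report a triple $(\theta,\theta',l)$, the server averages their values. It takes the interval of half-width $7\eta r_l/\sqrt k$ around this average as a confidence interval for $F(\theta)-F(\theta')$, and the negated interval for $F(\theta')-F(\theta)$. We say that $\theta'$ *beats* $\theta$ if the upper endpoints have a negative sum along some path of comparisons from $\theta'$ to $\theta$.

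Let $N_l$ be the largest number of level-$l$ cells over all machines and trials. Let $l_0$ be the lowest level with

$$N_{l_0}\le K:=\frac{mw}{100L}.$$

The server outputs a level-$l_0$ nominee that no other level-$l_0$ nominee beats. If there is none, the output is arbitrary.

**Theorem 2.** *Let $B\ge100c_1L^5$. For every distribution $P$ on $\mathcal F$, with probability at least $1-\delta$, the output of MRE-SA is a contender and satisfies*

$$F(\hat\theta)-F(\theta^*)\le C\left(L^{9/2}\,\Gamma+L^{3/2}\,\frac{\rho(\hat\theta,\theta^*)}{\sqrt{mn}}+\delta\right).\tag{5}$$

*In particular, the error is at most $C(L^{9/2}\Psi+\delta)$.*

The proof is in Section VII. Since the error never exceeds $1$, the two theorems give the following.

**Corollary 1.** *Let $P$ and $B$ be as in Theorems 1 and 2. Let $\mathcal R(P)$ be the infimum, over interactive protocols, of the largest expected error on the neighbors of $P$. The expected error of MRE-SA at $P$ is at most $C\big(L^5\mathcal R(P)+\delta\big)$.*

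By (4), a neighbor has $\rho'\le1.1\rho$, and its contenders lie in $A(4\tau)$. Theorem 2 therefore also bounds $\mathcal R(P)$ from above. Up to powers of $L$ and the additive term $C\delta$, the local minimax error lies between the values of (2) for $A(\tau)$ and for $A(4\tau)$.

The formula also tells us when communication stops being the bottleneck. We have $\Gamma\le s_2/\sqrt{mn}$ exactly when $B\ge j(s_j/s_2)^2$ for every $j$ with $s_j>s_2/\sqrt m$.

**Corollary 2.** *The following bounds hold. The algorithm need not know which of them applies.*

*(a) If $\Theta\subset[-1,1]^d$ and $D=\|\theta-\theta'\|/(2\sqrt d)$, then $\Psi$ is at most $C_d$ times (1).*

*(b) Suppose that, for every $j\ge2$, any $j$ contenders include two at $\sigma$-distance at most $bj^{-1/d_0}$. Then*

$$\Psi\le \frac b{\sqrt n}\max\big((mB)^{-1/d_0},\,m^{-1/2}\big)+\frac{CL^{3/2}}n.$$

*(c) Suppose that there are $\theta_1,\dots,\theta_J$ and $\mu\ge1$ such that every $\theta$ satisfies $\sigma(\theta,\theta_a)^2\le\mu\big(F(\theta)-F(\theta_a)\big)$ for some $a$. If $B\ge J$, then*

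$$\Psi\le\frac1{\sqrt{mn}}+\frac{C\mu L^{3/2}}n.$$

*Proof.* In (a), comparing volumes gives $s_j\le C_dj^{-1/d}$. In (b), $s_j\le bj^{-1/d_0}+\tau$. In (c), a contender $\theta$ and its $\theta_a$ satisfy $\sigma^2\le\mu\tau\rho$, so $\rho(\theta,\theta_a)\le\mu\tau$. Hence $s_j\le2\mu\tau$ for $j>J$, while $s_j\le1$ always. Substitute these bounds into (2). ∎

Part (b) depends on how the near-optimal models behave on the data, and not on how they are parametrized. By Haussler's packing bound [19], it holds with $b=O(1)$ and $d_0=2\nu$ for the classification error of any class whose VC dimension on the support of the data is at most $\nu$.

Part (c) describes $J$ basins, each with the usual relation between variance and excess loss. Copies of a basin under a symmetry of the model, such as a permutation of hidden units, count once.

**Remark 1.** If $\sigma$ and $\hat\sigma$ are both replaced by $D$, then $\rho=\hat\rho=D$ and the proof of Theorem 2 is unchanged. The only requirement on the shared randomness, Lemma 3(a) below, then does not involve $P$. One good outcome can be built into the algorithm, so this variant needs no shared randomness.

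## V. Average-Case Bounds

We return to $1$-Lipschitz losses on the whole cube $[-1,1]^d$. An adversary chooses $P$. A vector $y$ is then drawn uniformly from $[-\alpha,\alpha]^d$, and every sample $f$ is replaced by $f(\theta)-\langle y,\theta\rangle$. No party is told $y$.

Let $\mathcal R_\alpha$ be the infimum over one-shot protocols of the supremum over $P$ of the expected error for the perturbed problem. The expectation includes $y$.

**Theorem 3.** *Let $d\ge2$, $n^{-1/2}\le\alpha\le1/(3\sqrt d)$ and $B\ge C_d\ln^5(2mn)$. Put*

$$\Phi=\frac1{\alpha n}\max\left(\frac1{(mB)^{1/d}},\ \frac1m\right).$$

*Then*

$$\frac{c_d\,\Phi}{\ln^2(2mn)}\ \le\ \mathcal R_\alpha\ \le\ C_d\,\Phi\ln^6(2mn).$$

*The upper bound needs no shared randomness.*

Thus a typical problem benefits from local data faster than the worst one, but it suffers the same curse of dimensionality in $mB$. Up to logarithms, matching the centralized error takes $B\approx m^{d-1}$ in this model, compared with $B\approx m^{d/2-1}$ in (1).

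## VI. Proof of Theorem 1

### A. A class of distributions

Assume $\Psi>0$, and let $j$ attain the maximum in (2). Put

$$x=\max\Big(\frac1m,\min\big(1,\tfrac j{mB}\big)\Big),\qquad \ell=\ln(200m),\qquad \beta=\frac1{100}\sqrt{\frac x{n\ell}}.$$

Choose contenders $\theta_1,\dots,\theta_j$ at pairwise distance at least $s_j$, and define

$$E(\theta)=\min_{\theta'}\big(F(\theta')+\tau\rho(\theta,\theta')\big),\qquad h_a(\theta)=\big(s_j/2-\rho(\theta,\theta_a)\big)_+.$$

The function $E$ is $\tau$-Lipschitz for $\rho$. It satisfies $E\le F$, with equality on $A$.

The functions $h_a$ have disjoint supports. Moreover, $\sum_a\xi_ah_a$ is $1$-Lipschitz for $\rho$ for every choice of signs $\xi_a$. Indeed, if $h_a(\theta)>0$ and $h_b(\theta')>0$ with $a\ne b$, the triangle inequality gives $h_a(\theta)+h_b(\theta')\le\rho(\theta,\theta')$.

For $T\in\{1,\dots,j\}$, let $P_T$ be the law of

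$$f-E-\frac1{10}\sum_a\xi_ah_a.$$

Here $f\sim P$ and the signs are independent, $\mathbb E\xi_T=\beta$, and the other signs are fair.

This law is supported on $\mathcal F$. If $\tau\le1/2$, the three terms have increments at most $D/4$, $D/2$ and $D/10$. If $\tau>1/2$, then $D/4\le\tau\rho$, so $E=F$ and the same bounds hold. Condition (4) holds because $\beta\le\tau$ and the added noise is independent of $f$, with increments at most $\rho/10$. Hence $P_T$ is a neighbor of $P$.

Its expected loss is $F-E-\beta h_T/10$. This equals $-\beta s_j/20$ at $\theta_T$ and is nonnegative wherever $h_T=0$. An output with $h_T(\hat\theta)=0$ therefore has error at least

$$\frac{\beta s_j}{20}=\frac{\Psi}{2000\sqrt\ell}.\tag{6}$$

### B. Coin flipping

We use two lemmas, proved in Appendix B.

**Lemma 1.** *Suppose that $200e^{-\ell}\le x\le1$ and $n\beta^2\le x/(10^4\ell)$. The law of $n$ independent signs of mean $\beta$ is within total variation $2e^{-\ell}$ of a law whose density $\Lambda$ with respect to fair signs satisfies $|\Lambda-1|\le\sqrt x/10$.*

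**Lemma 2.** *Under a null law, let machine $i$ hold variables $Z_{i,1},\dots,Z_{i,j}$ and possibly further data, all independent within and across machines. Let $\Lambda_{i,a}$ be a function of $Z_{i,a}$ with mean $1$ and $|\Lambda_{i,a}-1|\le u\le1/2$. Consider a deterministic interactive protocol using at most $k$ bits. Let $Q_0$ be the law of its transcript under the null law, and $Q_a$ its law when the inputs are reweighted by $\prod_i\Lambda_{i,a}$. Then*

$$\mathrm{KL}(Q_0\|Q_a)\le mu^2\quad\text{for every }a,\qquad \sum_a\mathrm{KL}(Q_0\|Q_a)\le2u^2k.$$

Draw $T$ uniformly and fix the random bits of the protocol. Give each machine its functions $f$ and its signs separately, which can only help it. Replace the law of the biased signs by the law in Lemma 1. Over all machines, this changes probabilities by at most $2me^{-\ell}=0.01$.

Apply Lemma 2 with fair signs as the null law, $u^2=x/100$ and $k=mB$. It gives

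$$\frac1j\sum_a\mathrm{KL}(Q_0\|Q_a)\le\frac x{100}\min\Big(m,\frac{2mB}j\Big)\le\frac1{50}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $Q_0$ and $Q_a$ is at most $0.1$. The events $\{h_a(\hat\theta)>0\}$ are disjoint, so

$$\Pr\big(h_T(\hat\theta)>0\big)\le\frac1j+0.11<\frac23.$$

This bound persists after averaging over the random bits. For some value of $T$, the error is therefore at least (6) with probability at least $1/3$. ∎

## VII. Proof of Theorem 2

We show that the output is joined to a nearly optimal nominee by a path of accurate comparisons. The next three lemmas are proved in Appendix C. The first explains why machines with different estimates $\hat\rho$ use the same anchors.

**Lemma 3.**

*(a) With probability at least $1-\delta/4$, every two points of $\Theta$ are both $3\gamma$-stable for $\rho$ in some common trial.*

*(b) Suppose that $e^{-\gamma}\rho\le\hat\rho\le e^\gamma\rho$, and fix a trial. A point that is $3\gamma$-stable for $\rho$ is $2\gamma$-stable for $\hat\rho$. A point that is $2\gamma$-stable for $\hat\rho$ is $\gamma$-stable for $\rho$, and has the same anchors for $\rho$ and $\hat\rho$.*

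*(c) If $\theta$ is $\gamma$-stable for $\rho$ in a trial and $\rho(\theta,\theta')\le\gamma r_l/2$, then $\theta$ and $\theta'$ have the same $\rho$-anchors in that trial at all levels $l'\ge l$.*

Let $A'=A(\tau/2)$ if $\tau<1$, and $A'=\Theta$ if $\tau=1$.

**Lemma 4.** *With probability at least $1-\delta/4$, every machine $i$ has the following properties: $e^{-\gamma}\rho\le\hat\rho\le e^\gamma\rho$, the function $G^i-F$ is $\eta$-Lipschitz for $\rho$, and*

$$\theta^*\in A_i^-\subseteq A'\subseteq A_i^+\subseteq A.$$

Condition on shared randomness and screening samples for which the conclusions of Lemmas 3(a) and 4 hold. By Lemma 3(b), every kept point has its true anchors, meaning those for $\rho$. A point of $A'$ that is $3\gamma$-stable in a trial is kept in that trial by every machine.

The numbers $N_l$ are nonincreasing in $l$. Since $r_t=2$ and $w\ge100L$, we have $N_t\le1\le K$, so $l_0$ exists. By Lemma 3(c), points in different level-$l$ cells of one machine and trial are contenders at distance more than $\gamma r_l/2$. Hence

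$$N_l\ge2\quad\Longrightarrow\quad r_l\le 2s_{N_l}/\gamma.\tag{7}$$

**Lemma 5.** *With conditional probability at least $1-\delta/2$, both of the following hold.*

*(a) Every confidence interval of the server contains the corresponding difference of $F$.*

*(b) Let $l\ge l_0$, and let $\theta\in A'$ be $3\gamma$-stable for $\rho$ in a trial. At least $\frac12\min(m,mw/N_l)$ machines select their level-$l$ cell containing $\theta$ in that trial.*

Assume these conclusions as well. Together, all the assumed events have probability at least $1-\delta$.

In any trial in which $\theta^*$ is $3\gamma$-stable, some machine selects its level-$l_0$ cell, and that cell meets $A_i^-$. So level-$l_0$ nominees exist. By Lemma 5(a), a nominee with the least value of $F$ is unbeaten. Thus $\hat\theta$ is an unbeaten nominee, and $\hat\theta\in A'\subseteq A$.

Choose a trial in which $\theta^*$ and $\hat\theta$ are both $3\gamma$-stable, and let $p_l^*$ and $\hat p_l$ be their anchors in it. Some machine $i$ selects the level-$l_0$ cell of $\theta^*$ in this trial. It nominates a point $\theta'$ of that cell with $G^i(\theta')\le G^i(\theta^*)$. Both points lie within $2r_{l_0}$ of $p^*_{l_0}$, so Lemma 4 gives

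$$F(\theta')-F(\theta^*)\le4\eta r_{l_0}.\tag{8}$$

Let $l_1$ be the lowest level $l\ge l_0$ with $p_l^*=\hat p_l$. The server has received every comparison on the path

$$\theta',\ \ p^*_{l_0},\ p^*_{l_0+1},\ \dots,\ p^*_{l_1}=\hat p_{l_1},\ \dots,\ \hat p_{l_0},\ \ \hat\theta.$$

The last comparison is available because the machine that nominated $\hat\theta$ compared it with its anchor in every trial, and that anchor is the true one in the present trial.

The first and last intervals have half-width at most $7\eta r_{l_0}$. By Lemma 5(b), each of the two anchor comparisons at level $l$ has half-width at most $7\sqrt2\,\eta r_l\sqrt{1/m+N_l/(mw)}$. Since $\theta'$ does not beat $\hat\theta$, the difference $F(\hat\theta)-F(\theta')$ is at most twice the sum of the half-widths. Adding (8), we obtain

$$F(\hat\theta)-F(\theta^*)\le32\eta r_{l_0}+\frac{40\eta}{\sqrt m}\sum_{l_0\le l<l_1}r_l+40\eta\sum_{l_0\le l<l_1}r_l\sqrt{\frac{N_l}{mw}}.\tag{9}$$

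We bound the three terms using $\eta=30\sqrt{L/n}$, $1/\gamma=100L$ and $B/w\le2c_1L^4$.

*First term.* If $l_0=0$, then $\eta r_0\le60\sqrt L\,4^{-L}\le30\delta$. Otherwise, $j=N_{l_0-1}>K\ge1$. Then (7) gives $r_{l_0}\le4s_j/\gamma$, and $\min(1,j/mB)\ge w/(100LB)$. Hence $\eta r_{l_0}\le CL^4\Gamma$.

*Second term.* For $l_0\le l<l_1$, the anchors $p_l^*$ and $\hat p_l$ differ. Lemma 3(c) gives $r_l<2\rho(\hat\theta,\theta^*)/\gamma$. The sum is geometric, so this term is at most $CL^{3/2}\rho(\hat\theta,\theta^*)/\sqrt{mn}$.

*Third term.* For the same levels, $\theta^*$ and $\hat\theta$ lie in different cells, so $2\le N_l\le K\le mB$. By (7),

$$r_l\sqrt{\frac{N_l}{mw}}\le\frac2\gamma\sqrt{\frac Bw}\ \sqrt n\,\Gamma.$$

There are at most $2L$ such levels, so this term is at most $CL^{9/2}\Gamma$.

These bounds prove (5). The last assertion follows from $\rho(\hat\theta,\theta^*)\le s_2$. ∎

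## VIII. Proof of Theorem 3

### A. The upper bound

Take $\delta=1/(2mn)$, and let $\Theta$ be a grid of mesh $\delta$ in the cube. Restricting to the grid costs at most $C_d\delta$, and $L\le C_d\ln(2mn)$. After division by $4\sqrt d$, the perturbed losses satisfy (3) with $D=\|\theta-\theta'\|/(2\sqrt d)$. Run the variant of MRE-SA in Remark 1.

Let $\theta^*$ minimize the perturbed expected loss on $\Theta$, and let $\Delta(\theta)$ be the excess of that loss over its minimum. Define

$$R(\lambda)=\max\big\{\|\theta-\theta^*\|:\ \theta\in\Theta,\ \Delta(\theta)\le\lambda\|\theta-\theta^*\|\big\}.$$

**Lemma 6.** *For every $P$ and every $\lambda>0$, we have $\mathbb E_yR(\lambda)\le4d^2\lambda/\alpha$.*

The proof is in Appendix D. All contenders lie within $R(2\tau)$ of $\theta^*$, so $s_j\le C_dR(2\tau)j^{-1/d}$. Since $d\ge2$, Lemma 6 gives

$$\mathbb E_y\Gamma\le \frac{C_dL^{3/2}}{\alpha n\,(mB)^{1/d}}.$$

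Inequality (5) reads $\Delta(\hat\theta)\le X+\lambda\|\hat\theta-\theta^*\|$, where $X=C_d(L^{9/2}\Gamma+\delta)$ and $\lambda=C_dL^{3/2}/\sqrt{mn}$. Either $\Delta(\hat\theta)\le2X$, or

$$\Delta(\hat\theta)\le2\lambda\|\hat\theta-\theta^*\|\le2\lambda R(2\lambda).$$

Take expectations, apply Lemma 6 again, and add $C_d\delta$ for the failure event. The result is at most $C_dL^6\Phi$.

### B. The lower bound

Theorem 1 does not apply here, because the adversary must choose $P$ before $y$ determines where the minimizer lies. We therefore place biased coins throughout the cube. We then show that a machine cannot tell which of them matter.

Let $\ell=\ln(C_dmn)$ and $q=\lceil C_d(mB)^{1/(2d)}\rceil$, with sufficiently large constants. Choose $\beta$ between $1/(200\ell\sqrt n)$ and $1/(100\ell\sqrt n)$ so that $2/H$ is an integer, where $H=\beta/(6\alpha d)$. This is possible because $\alpha\ge n^{-1/2}$.

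Partition the cube into *blocks* of side $H$, each block into $q^d$ *tiles*, and each tile into $q^d$ *sites* of side $r=H/q^2$. For a site $a$ with center $\theta_a$, let $h_a(\theta)=(r/2-\|\theta-\theta_a\|)_+$. Independently mark one uniformly random site in every tile. Given the marks, a sample is

$$f(\theta)=\frac\alpha2\|\theta\|^2+\langle\zeta,\theta\rangle-\frac13\sum_a\xi_ah_a(\theta).$$

The signs are independent, with mean $\beta$ at marked sites and mean zero elsewhere. The independent vector $\zeta$ is Gaussian with mean zero and covariance $v^2I$, where $v=1/(5\sqrt{d\ell})$.

To make $f$ $1$-Lipschitz, replace $\zeta$ by zero when $\|\zeta\|>1/3$. This preserves the expected loss. It affects some sample with probability at most $2dmne^{-\ell}\le1/4$. We work with the Gaussian vectors and subtract $1/4$ from the probabilities at the end.

Put $z=y/\alpha$, which is uniform on the cube, and $\epsilon=\beta r/6=\alpha d(H/q)^2$. Up to an additive constant, the perturbed expected loss is

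$$\frac\alpha2\|\theta-z\|^2-\frac\beta3\sum_{a\text{ marked}}h_a(\theta).$$

At the center of the marked site in the tile of $z$, this is at most $-\epsilon/2$. An output with error below $\epsilon/2$ therefore makes it negative. Such an output lies in a marked site, at distance less than $\sqrt{2d}\,H/q$ from $z$. Its tile has one of at most $M=(2\sqrt{2d}+3)^d$ offsets from the tile of $z$.

Fix one offset and the random bits of the protocol. Values of $z$ for which the offset tile is outside the cube contribute nothing below. Let $a$ be the marked site in the offset tile, and let $a'$ be an independent uniform site in that tile. Compare the original experiment with a second one in which $a'$ is marked as well. Let $\varepsilon_0$ be the total variation distance between the two joint laws of the original marks, $y$, $a'$ and the signals.

In the second experiment, $a$ and $a'$ are exchangeable. In the first, the output falls in $a'$ with probability at most $q^{-d}$. Hence, in the first experiment,

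$$\Pr(\hat\theta\in a)\le q^{-d}+2\varepsilon_0.\tag{10}$$

To bound $\varepsilon_0$, apply Lemma 1 with $x=1$ to the additional marked site, at a cost of $2me^{-\ell}$. Let $S_i$ be the list of the $n$ vectors $\zeta-y$ at machine $i$. Its signal is a function of $S_i$ and its signs.

Given $S_i$ and the original marks, let $k_{i,b}$ be the KL divergence from the original law of this signal to its law when site $b$ is also marked. Put $k_{i,b}=0$ if $b$ is already marked. Lemma 2, applied to a single machine, gives

$$k_{i,b}\le\frac1{100},\qquad \sum_bk_{i,b}\le\frac B{50}.\tag{11}$$

Condition on the block containing $z$. Take as reference the law that $S_i$ would have if $z$ were the center of this block. The true log-likelihood ratio against the reference is Gaussian, with mean $g^2/2$ and variance $g^2$, where

$$g\le\frac{\sqrt{nd}\,\alpha H}{2v}\le\frac1{200\sqrt\ell}.$$

The likelihood ratio thus exceeds $2$ with probability at most $e^{-\ell}$. Given the block and the original marks, $a'$ takes each value with probability at most $q^{-2d}$, and the reference law does not depend on $a'$. By (11),

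$$\mathbb E\,k_{i,a'}\le\frac{B}{25q^{2d}}+\frac{e^{-\ell}}{100}.$$

The protocol is one-shot, so the signals are independent given the marks, $y$, $a'$ and all the $S_i$. Their divergences add, and Pinsker's inequality gives

$$\varepsilon_0\le2me^{-\ell}+\sqrt{mBq^{-2d}+me^{-\ell}}.$$

With large enough constants in $q$ and $\ell$, the right side of (10) is at most $1/(4M)$. Sum over the offsets and account for the truncation of $\zeta$. With probability at least $1/2$, the error is at least

$$\frac\epsilon2=\frac{\beta^2}{72\alpha dq^2}\ge\frac{c_d}{\alpha n\,(mB)^{1/d}\,\ell^2}.$$

The marks were chosen independently of $y$, so some fixed choice of marks gives this bound.

### C. The centralized lower bound

Omit the functions $h_a$ and give all samples to the server. The error is $\|\alpha\hat\theta-y\|^2/(2\alpha)$. A sufficient statistic for $y_1$ is a Gaussian observation with mean $y_1$ and standard deviation $v'=v/\sqrt{mn}\le\alpha$. Write $\varphi$ for the density of its noise. Every estimate $\hat y_1$ satisfies

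$$\Pr\big(|\hat y_1-y_1|\le v'/4\big)\le\frac{v'}{4\alpha}\int\sup_{|s|\le\alpha}\varphi(x-s)\,dx=\frac{v'}{4\alpha}\Big(1+\frac{2\alpha}{\sqrt{2\pi}\,v'}\Big)\le\frac12.$$

After accounting for the truncation, the error is at least $v'^2/(32\alpha)\ge c_d/(\alpha mn\ell)$ with probability at least $1/4$. This completes the proof of Theorem 3. ∎

## IX. Discussions

The worst-case rate of [1] is one value of a formula that applies to every distribution of bounded losses. What matters is how many statistically different parameters remain plausible to a single machine. One algorithm attains the formula without being told the geometry of the problem.

The results have three limitations.

- Optimality is relative to the neighborhoods (4). Theorem 1 limits every guarantee that depends only on approximate means and variances of loss differences. A protocol that relies on exact structure, such as the sufficient statistics of least squares, can do better on distributions with that structure.
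- The gap between the bounds is a power of $L$, which we have not optimized. It is polylogarithmic for fixed $d$, but large for a large network.
- As in [1], computation is unrestricted. MRE-SA searches all of $\Theta$.

It remains open whether shared randomness is necessary for adapting to an unknown $\sigma$, and whether anchors can be computed with a small number of calls to a training procedure. The question in [1] about unequal sample sizes is not addressed here.

## Appendix A. Concentration Inequalities

Consider $N$ i.i.d. variables in an interval of length $b$, with mean $\mu$ and standard deviation $s$. Let $\bar X$ be their average. For $N\ge2$, let $\hat s^2$ be their unbiased sample variance. Each of the following bounds fails with probability at most $2e^{-x}$.

- Hoeffding: $|\bar X-\mu|\le b\sqrt{x/(2N)}$.
- Bernstein: $|\bar X-\mu|\le s\sqrt{2x/N}+2bx/(3N)$.
- Maurer and Pontil [20, Theorem 10]: $|\hat s-s|\le b\sqrt{2x/(N-1)}$.

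We also use the Chernoff bound: a sum of independent indicators with total mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

Apply these bounds to $f(\theta)-f(\theta')$, with $b=2D(\theta,\theta')$ and $x=5L$. If $k\ge1$ and $N\ge kn/3$, then, except with probability $2^{-6L}$,

$$\big|\bar X-\big(F(\theta)-F(\theta')\big)\big|\le\eta\rho(\theta,\theta')/\sqrt k.\tag{12}$$

For $\tau=1$, we have $\rho=D$ and use Hoeffding's inequality. For $\tau<1$, Bernstein's inequality gives $\sigma\sqrt{30L/(kn)}+20DL/(kn)$, and $D\sqrt{L/n}\le\tau D\le\rho$.

## Appendix B. Proofs of Lemmas for Section VI

### A. Proof of Lemma 1

Let $V=n\beta^2$, and let $\Lambda_0=\prod_{s=1}^n(1+\beta\xi_s)$ be the density of the biased law. Consider the event

$$\mathcal G=\Big\{\big|\beta\textstyle\sum_s\xi_s\big|\le V+\sqrt{2V\ell}\Big\}.$$

By Hoeffding's inequality, $\mathcal G^c$ has probability $p_0\le2e^{-\ell}$ under the fair law and $p_1\le2e^{-\ell}$ under the biased law. Since $|\ln(1+z)-z|\le z^2$ for $|z|\le1/2$, on $\mathcal G$ we have

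$$|\ln\Lambda_0|\le2V+\sqrt{2V\ell}\le2\sqrt{V\ell}\le0.02\sqrt x.$$

Put $\Lambda=\Lambda_0\mathbf 1_{\mathcal G}+\mathbf 1_{\mathcal G^c}+p_1-p_0$. This function has mean $1$ under the fair law, and

$$|\Lambda-1|\le0.04\sqrt x+2e^{-\ell}\le\sqrt x/10.$$

The total variation distance between the laws with densities $\Lambda$ and $\Lambda_0$ is at most $\frac12(p_0+p_1+|p_1-p_0|)\le2e^{-\ell}$. ∎

### B. Proof of Lemma 2

All expectations are under the null law. Let $Y$ be the transcript, and put $e_{i,a}(y)=\mathbb E[\Lambda_{i,a}-1\mid Y=y]$. The inputs that produce a given transcript form a product set over the machines. The machines' inputs therefore remain independent given $Y$, and

$$\frac{Q_a(y)}{Q_0(y)}=\prod_i\big(1+e_{i,a}(y)\big).$$

We have $|e_{i,a}|\le u$ and $\mathbb Ee_{i,a}(Y)=0$. The inequality $-\ln(1+z)\le-z+z^2$, valid for $|z|\le1/2$, gives

$$\mathrm{KL}(Q_0\|Q_a)\le\sum_i\mathbb E\,e_{i,a}(Y)^2\le mu^2.$$

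Fix $y$, and put $S=u^{-2}\sum_{i,a}e_{i,a}(y)^2$ and $W=u^{-2}\sum_{i,a}e_{i,a}(y)(\Lambda_{i,a}-1)$. Independence and Hoeffding's lemma give $\mathbb Ee^W\le e^{S/2}$. By Jensen's inequality,

$$e^S\le\mathbb E[e^W\mid Y=y]\le e^{S/2}/Q_0(y).$$

Thus $\sum_{i,a}e_{i,a}(y)^2\le2u^2\ln(1/Q_0(y))$. Average over $y$, and note that the entropy of $Y$ is at most $k\ln2$. ∎

## Appendix C. Proofs of Lemmas for Section VII

### A. Proof of Lemma 3

(a) Fix $\theta$ and a trial, and list $\Theta$ by increasing distance from $\theta$. The $i$th point precedes all earlier points of this list in the random ordering with probability $1/i$. The function $r\mapsto p_\kappa^\rho(\theta,r)$ therefore has at most $\sum_{i=2}^{|\Theta|}1/i\le\ln|\Theta|$ jumps in expectation.

A jump at $r>0$ can destroy $3\gamma$-stability only if $\log_2r-U_\kappa$ is within $3\gamma/\ln2$ of an integer. Given the ordering, this has probability $6\gamma/\ln2$. So $\theta$ is unstable with probability at most $6\gamma\log_2|\Theta|\le0.06$.

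A pair of points thus fails in one trial with probability at most $1/8$. The probability that some pair fails in all $2L$ trials is at most $|\Theta|^2\,8^{-2L}\le\delta/4$.

(b) If two nested sets have the same first element, every set between them has that first element. Write $\mathcal B$ and $\hat{\mathcal B}$ for balls about $\theta$ in $\rho$ and $\hat\rho$, and let $r=r_{\kappa,l}$. The first claim follows from

$$\mathcal B(e^{-3\gamma}r)\subseteq\hat{\mathcal B}(e^{-2\gamma}r)\subseteq\hat{\mathcal B}(e^{2\gamma}r)\subseteq\mathcal B(e^{3\gamma}r).$$

For the second, the sets $\mathcal B(e^{-\gamma}r)$, $\mathcal B(r)$, $\mathcal B(e^{\gamma}r)$ and $\hat{\mathcal B}(r)$ all lie between $\hat{\mathcal B}(e^{-2\gamma}r)$ and $\hat{\mathcal B}(e^{2\gamma}r)$.

(c) Let $r=r_{\kappa,l'}\ge r_l$. Since $e^{-\gamma}\le1-\gamma/2$ and $1+\gamma/2\le e^\gamma$, the ball of radius $r$ about $\theta'$ lies between $\mathcal B(e^{-\gamma}r)$ and $\mathcal B(e^\gamma r)$. ∎

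### B. Proof of Lemma 4

The Lipschitz bound on $G^i-F$ is (12) with $k=1$. For $n=1$ it holds because $\rho=D$ and $\eta\ge1$. If $\tau=1$, the other assertions are immediate, since $\hat\rho=\rho$ and $A=\Theta$.

Let $\tau<1$, so that $\eta=\gamma\tau$ and $\lfloor n/2\rfloor-1\ge n/4$. For each machine and pair of points, the Maurer–Pontil bound gives, except with probability $2^{-6L}$,

$$|\hat\rho-\rho|\le|\hat\sigma-\sigma|\le2D\sqrt{40L/n}\le\eta D/2\le\gamma\rho/2.$$

This proves the bounds on $\hat\rho$. The total failure probability is at most $2m|\Theta|^2\,2^{-6L}\le\delta/4$.

The increments of $G^i$ and $F$ differ by at most $\gamma\tau\rho$. The four relations in the lemma then follow, in order, from

$$\gamma e^\gamma\le\tfrac14,\qquad \tfrac14e^\gamma+\gamma\le\tfrac12,\qquad (\tfrac12+\gamma)e^\gamma\le\tfrac34,\qquad \tfrac34e^\gamma+\gamma\le1.\qquad∎$$

### C. Proof of Lemma 5

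(a) Condition also on the selected cells. This determines which machines report each triple, and leaves the samples that form the $F^i$ independent with law $P$.

Every comparison at level $l$ has $\rho(\theta,\theta')\le6r_l$. Indeed, consecutive anchors of a kept point are at distance at most $r_{\kappa,l}+r_{\kappa,l+1}$, and a nominee is within $e^\gamma r_{\kappa,l}$ of its $\hat\rho$-anchor. By (12), an average over $k$ machines has error at most $6\eta r_l/\sqrt k$. Rounding adds at most $\eta r_l/\sqrt k$. A union bound over the triples gives failure probability at most $|\Theta|^2(t+1)2^{-6L}\le\delta/4$.

(b) Every machine keeps $\theta$. Independently of the others, it selects the cell of $\theta$ with probability at least $\min(1,w/N_l)$. If $N_l\le w$, all machines select it. Otherwise, the expected number of machines that do so is at least $mw/N_l\ge100L$. The Chernoff bound then gives the claim except with probability $e^{-12L}$. A union bound over points, trials and levels gives failure probability at most $2L(t+1)|\Theta|e^{-12L}\le\delta/4$. ∎
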